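# From Self-Combination to Modularity of Shallow Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruttomesso, Ghilardi and Ranise found the condition under which quantifier-free interpolation passes from stably infinite theories to their disjoint union. We ask when polynomial bounds pass as well. Call a theory *shallow* if its interpolants can be taken to be decision trees whose branches have size polynomial in the size of the input's atoms. The direct quantitative form of their theorem is false. We give two stably infinite, equality interpolating theories, in infinite signatures, that remain shallow when free symbols are added, but whose union needs interpolants of superpolynomial size. We then find the exact condition for stably infinite theories. A *fractional* form of equality interpolation implies shallowness and is preserved by disjoint unions. It holds if and only if the union of countably many independent copies of the theory, with free unary predicates, is shallow. It is satisfied by finitely many free symbols, Lisp lists, arrays with diff, and linear arithmetic with division by constants. It fails for acyclic recursive data structures.

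## 1 Introduction

A verification tool that computes an interpolant must then store it, evaluate it and pass it to later queries, so the complexity of the interpolant matters. The background theory is usually assembled from simpler ones. This paper studies whether bounds on that complexity can be assembled in the same way.

We start from the theorem of Bruttomesso, Ghilardi and Ranise [2]. A theory with quantifier-free interpolation keeps this property when free symbols are added exactly when it is strongly sub-amalgamable or, equivalently, *equality interpolating*. Moreover, disjoint unions of stably infinite, equality interpolating theories are again equality interpolating. Thus one test settles all combinations: stably infinite theories that can be combined with free symbols can be combined with one another. Does the same test certify polynomial bounds?

Polynomial size is not expected even in propositional logic, where it would imply NP ∩ coNP ⊆ P/poly [13]. To isolate the contribution of the theory, we view an interpolant as a decision tree and charge for the atoms tested along a branch. A theory is *shallow* if polynomial cost always suffices. Lower bounds on this cost are also lower bounds on size (Section 2).

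The answer is negative. The inconsistency of $A\wedge B$ may be due to one component for some ways of satisfying $A$ and $B$, and to the other component for the rest, in an irregular pattern. A component's interpolation procedure, however, applies only when *all* pairs are inconsistent in that component. What is needed is the ability to make progress when just a fraction of the pairs are inconsistent. We call this *fractional equality interpolation*, and prove the following for stably infinite theories (Section 3).

- (*a*) Every disjoint union of copies of finitely many fractionally equality interpolating theories is shallow.
- (*b*) A theory is fractionally equality interpolating iff the union of countably many copies of it, on separate sorts and with free unary predicates, is shallow.
- (*c*) No finite number of copies suffices in (*b*). There are two theories that pass every such finite test and whose union is not shallow.

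By (*a*) and (*b*), *theories that combine cheaply with themselves combine cheaply with one another*. No access to their axioms or proof systems is needed.

In Section 4 we verify the condition for seven of the theories treated in [2] and refute it for recursive data structures. Section 5 describes the construction behind (*a*). Appendix A contains the proofs, and Appendix B the counterexample for (*c*).

## 2 Formal Preliminaries

We use many-sorted first-order logic with equality. Signatures are countable, sorts are non-empty, theories are consistent, and polynomials have non-negative coefficients. The formula $\mathrm{dist}(\bar u)$ says that the variables $\bar u$ have pairwise distinct values. As in [2], $\bar t\cap\bar v\neq\emptyset$ is the disjunction of all well-sorted equalities $t_i=v_j$.

**Theories and combinations.** A theory is *stably infinite* if every satisfiable quantifier-free formula has a model in which all sorts are infinite. A *combination* is a finite or countable union of theories that share no symbol except equality. They may share sorts. A *copy* of a theory is obtained by renaming its sorts and symbols injectively. We use the Nelson–Oppen theorem [14, 18] in the following form.

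> **(NO)** Let $T$ be a combination of stably infinite theories $T_i$. Let $\gamma_i$ be conjunctions of $T_i$-literals, almost all empty, with variables among $\bar u$. If each $\gamma_i$ is $T_i$-satisfiable with its own variables pairwise distinct, then $\bigwedge_i\gamma_i\wedge\mathrm{dist}(\bar u)$ holds in a model of $T$ with all sorts infinite. In particular, $T$ is stably infinite.

**Sizes, trees and interpolants.** Each symbol has a positive length, that of its name with numerical parameters in binary. Variables and equality have length 1, and renaming preserves lengths. The *size* of a set of terms and atoms is the sum, over its distinct subterms and atoms, of the length of the head symbol plus the number of arguments. We write $\|\varphi\|$ for the size of the set of atoms of $\varphi$. The Boolean structure of $\varphi$ is not counted.

A *decision tree over* $\bar x$ is a finite binary tree whose inner nodes test atoms in the variables $\bar x$. Each leaf has a *condition* $c$, the conjunction of the outcomes leading to it. The *cost* of the tree is the largest size of the set of atoms on a branch.

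Let $A,B$ be quantifier-free, with $A\wedge B$ unsatisfiable in $T$. An *interpolating tree* is a decision tree over their common variables with leaves labelled $\top$ or $\bot$. The conditions of $\bot$-leaves must be inconsistent with $A$, and those of $\top$-leaves with $B$. The disjunction of the conditions of the $\top$-leaves is then a quantifier-free interpolant.

The theory $T$ is **shallow** if there is a polynomial $d$ such that every unsatisfiable pair has an interpolating tree of cost at most $d(\|A\wedge B\|)$. A shallow theory has interpolants of singly exponential size.

To compare cost with size more closely, call *expression* a quantifier-free formula written as a directed acyclic graph, with if-then-else terms allowed. Its size counts all nodes, including the Boolean ones.

**Proposition 2.1.**

1. *An interpolant given by an expression of size $m$ yields an interpolating tree of cost $O(m)$.*
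2. *Let $T$ be shallow, with a finite signature and quantifier-free satisfiability in PSPACE. If PSPACE ⊆ P/poly, then $T$ has interpolant expressions of size polynomial in the length of $A\wedge B$.*

## 3 Fractional equality interpolation and shallow interpolants

Fix a tuple $\bar s$ of variables. A *scenario over* $\bar s$ is a finite set of literals
$$f(\bar u)=u',\qquad R(\bar u),\qquad \neg R(\bar u),$$
where $\bar u,u'$ are variables and $R$ is not equality. Its variables outside $\bar s$ are *private*. We take scenarios up to renaming of private variables, and always keep the private variables of two scenarios apart.

Two scenarios $\alpha,\beta$ *clash* if $\alpha\wedge\beta$ cannot be satisfied in a model of $T$ with its variables pairwise distinct. A scenario $\alpha$ with private variables $\bar y$ is *consistent with* a formula $c(\bar s)$ if $c\wedge\alpha\wedge\mathrm{dist}(\bar s,\bar y)$ is $T$-satisfiable.

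A *probe* is a decision tree over $\bar s$ in which each leaf carries a tuple $\bar v(\bar s)$ of terms. These terms count towards the cost. A leaf with condition $c$ and terms $\bar v$ *excludes* $\alpha$ if
$$c\wedge\alpha\wedge\mathrm{dist}(\bar s,\bar y)\ \vdash_T\ \bar y\cap\bar v\neq\emptyset .$$
In particular, it excludes every scenario that is not consistent with $c$.

A probability distribution on scenarios is *$n$-bounded* if its scenarios have size at most $n$, and the lengths and arities of all the symbols they use add up to at most $n$.

**Definition 3.1.** $T$ is *fractionally equality interpolating* (briefly, *fractional*) if there is a polynomial $p$ with the following property. Let $|\bar s|\le 2^n$. Let $\mu,\nu$ be $n$-bounded distributions on scenarios over $\bar s$ whose independent samples clash with probability at least $1/n$. Then there is a probe such that:

1. its cost is at most $p(n+|\bar s|)$;
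2. every leaf carries at most $p(n)$ terms;
3. every leaf excludes a set of scenarios of $\mu$-mass or $\nu$-mass at least $1/p(n)$.

We call such a probe *$p$-good*.

Equality interpolation [2, Definition 4.1] turns an entailed disjunction $\bar y\cap\bar z\neq\emptyset$ between private variables into a disjunction $\bar y\bar z\cap\bar v\neq\emptyset$ with shared terms $\bar v$. A clash corresponds to its premise, and exclusion to its conclusion. The bound in (2) is independent of $|\bar s|$, which allows probes to be iterated.

### 3.1 Modularity of shallow interpolation

The condition is sufficient, however the sorts are shared.

**Theorem 3.2.** *Every combination of copies of finitely many stably infinite, fractional theories is shallow.*

The number of copies may be infinite. For necessity, add to $T$ countably many free unary predicates, of length 1, on each sort. Let $T^*$ be the combination of countably many copies of the result, on pairwise disjoint sorts. These copies interact only through Boolean connectives.

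**Theorem 3.3.** *A stably infinite theory $T$ is fractional iff $T^*$ is shallow.*

**Corollary 3.4.** *Let $T_1,T_2$ be stably infinite theories sharing no symbol except equality. If $T_1^*$ and $T_2^*$ are shallow, so are $T_1\cup T_2$ and $(T_1\cup T_2)^*$. In particular, if $T_1,T_2$ are fractional, so is $T_1\cup T_2$.*

Thus the fractional theories form the largest class of stably infinite theories that contains the theory of a free unary predicate and satisfies Theorem 3.2.

In [2], one copy of $T$ with free symbols is a complete test. Here no finite number of copies is.

**Theorem 3.5.** *There are one-sorted universal theories $T_1,T_2$ in disjoint infinite signatures, both stably infinite, equality interpolating and with decidable quantifier-free satisfiability, such that:*

1. *for $i=1,2$, every combination of finitely many copies of $T_i$ with copies of finitely many stably infinite, fractional theories is shallow;*
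2. *for infinitely many $n$, the theory $T_1\cup T_2$ has an unsatisfiable pair of length $O(n)$ whose interpolating trees all have cost at least $n^{2\sqrt{\log_2 n}}$.*

## 4 Fractional equality interpolation at work

The following sufficient condition avoids distributions. Fix $n$ and $\bar s$, and consider a game. We begin by making tests on $\bar s$. In round $i$, an opponent presents a scenario $\alpha_i$ of size at most $n$ that is consistent with the outcomes so far. We then list some terms and may make further tests.

**Proposition 4.1.** *$T$ is fractional if there is a polynomial $q$ and, for all $n$ and $\bar s$, a strategy such that:*

1. *at most $q(n)$ terms are listed in each round;*
2. *after $R$ rounds, the tests and terms have total size at most $q(n+|\bar s|+R)$;*
3. *the outcomes and listed terms exclude every scenario of size at most $n$ that has clashed with $\alpha_i$ in at least $q(n)$ rounds $i$.*

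**Examples.** We consider these stably infinite theories from [2].

- $\mathcal{EUF}(\Sigma)$ is the empty theory in a finite signature $\Sigma$.
- $\mathcal{LST}$ says that $cons$ is a bijection from pairs onto the elements not satisfying $atom$, with inverse $(car,cdr)$.
- $\mathcal{AX}_{\rm diff}$ has the read-over-write axioms for $rd$ and $wr$, and says that distinct arrays $a,b$ differ at $\mathrm{diff}(a,b)$.
- $\mathcal{IDL}$ is the theory of $(\mathbb Z,0,succ,pred,<)$, and $\mathcal{UTVPI}$ adds unary minus.
- $\mathcal{LAR}$ is the theory of $(\mathbb R,0,1,+,-,<)$ with multiplication by each rational.
- $\mathcal{LAI}$ is the theory of $(\mathbb Z,0,1,+,-,<)$ with integer division by each constant $m>1$.

**Theorem 4.2.** *These seven theories are fractional. Hence every combination of copies of them, for a fixed $\Sigma$, is shallow.*

The theory $\mathcal{RDS}$ of recursive data structures says that $cons$ is a bijection from pairs onto all elements, with inverse $(car,cdr)$, and that $\pi(x)\neq x$ for every non-empty word $\pi$ in $car,cdr$. It is equality interpolating [2], but it is not even shallow.

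**Proposition 4.3.** *For every $n\ge1$, $\mathcal{RDS}$ has an unsatisfiable pair of length $O(n)$ for which every interpolating tree has a branch with at least $2^n$ distinct tests.*

## 5 Building interpolating trees for combinations of theories

Let $A\wedge B$ be unsatisfiable and let $n\ge5\|A\wedge B\|$. The tree first tests all equalities between the common variables and chooses a tuple $\bar s$ of representatives. Later it appends to $\bar s$ abbreviations for further terms, always with pairwise distinct values.

A *case of $A$ over $\bar s$* consists of:

- a partition of the subterms of $A$, respecting sorts;
- truth values for the non-equality atoms that make $A$ true when equalities are read off the partition;
- an injective, sort-respecting *naming* of some classes by members of $\bar s$, in which the class of each common variable is named by its representative.

Give each unnamed class a private variable, and write $[t]$ for the variable of the class of $t$. The scenario of the case contains $f([t_1],\dots,[t_r])=[f(\bar t)]$ for each subterm $f(\bar t)$. It also contains $R([t_1],\dots,[t_r])$ or its negation, as prescribed, for each non-equality atom $R(\bar t)$. Every distribution on cases thus gives an $n$-bounded distribution on scenarios. Cases of $B$ are defined likewise.

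Put $P=p(n)$ and $\lambda=1/(8nP^2)$. A case with $j$ named classes has *weight* $\lambda^j$. Initially all cases are *live*. The tree repeats three steps.

**Stop.** If $A$ has no live case, answer $\bot$. Otherwise, if $B$ has none, answer $\top$.

**Probe.** Let $\mu,\nu$ be the distributions on the live cases of $A$ and $B$ that are proportional to weight. Run a $p$-good probe for them, reaching a leaf with terms $\bar v$.

**Extend.** Compare the terms $\bar v$ with $\bar s$ and with one another, and append the new values to $\bar s$. Replace each live case by all its extensions that name zero or more further classes by new members. If the case was excluded, omit the extension that names no further class.

The last step corresponds to Term Sharing in [2]. There, sharing removes a private constant from one branch of a refutation. Here it lowers the weight of a fraction of all cases at once.

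**Lemma 5.1.** *Suppose that one polynomial $p$ admits $p$-good probes for all unsatisfiable pairs, all $n$ as above, all $\bar s$ with $|\bar s|\le2^n$, and all distributions on cases. Then $T$ is shallow.*

## 6 Conclusion and Related Work

For stably infinite theories, fractional equality interpolation plays the role for polynomial cost that equality interpolation plays for existence. We have not determined the largest possible cost in the situation of Theorem 3.5, or whether its counterexample can have a finite signature. The construction of Section 5 handles exponentially many cases and is not offered as a practical algorithm.

The closest work is [2], which extends the combination method of Yorsh and Musuvathi [19]. Rümmer [16] surveys later methods. Hoenicke and Schindler [8] analyse the size of interpolants for array lemmas. Feasible interpolation [15] bounds an interpolant in terms of a given refutation, whereas our bounds depend only on the input. Ten Cate, Kuijer and Wolter [3] separate propositional from non-propositional causes of large interpolants in modal logics. We know of no published necessary and sufficient condition for the modularity of polynomial bounds.

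Several ideas come from elsewhere. The comparison of trees with circuits in Proposition 2.1 follows Fournier and Koiran [5, 10]. Proposition 4.1 adapts the argument that short certificates for both answers give shallow decision trees [1, 17]. Section 5 uses multiplicative weights [11], and the treatment of frequent variables resembles that of heavy queries in [9]. The arithmetic examples use point location, which goes back to Meyer auf der Heide [12], through the decomposition of Frank and Tardos [6]. They also use the affine solutions of Haase et al. [7], and the observation of [2] that witness terms can serve as equality-interpolating terms. The graphs in Appendix B come from Erdős's probabilistic argument [4].

## A Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 2.1.** (1) Visit the atoms of the expression in topological order. When an atom is reached, the if-then-else conditions below it are known, so it reduces to an ordinary atom, which we test. Each node of the expression contributes at most one node to a branch.

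(2) Let $d$ be the bound on the cost. Consider sets of literals in the common variables of size at most $d$. Call such a set *winning* if it is inconsistent with $A$ or with $B$, or if some new atom can be added to it with either sign to give a winning set. The empty set is winning, and the recursion has depth at most $d$.

So the next atom, or the final answer, can be computed from the previous outcomes in polynomial space. By assumption it is computed by polynomial-size Boolean circuits. Since the signature is finite, an atom of size at most $d$, given by its bits, can be evaluated by a polynomial-size expression: at each node, if-then-else terms select the symbol and its arguments. Chain $d$ such stages. ∎

### A.2 Proofs for Section 3

Theorems 3.2 and 4.2 are proved in A.4 and A.3, independently of this subsection.

**Proof of Theorem 3.3.** $T^*$ is a combination of copies of $T$ and of the theory of one free unary predicate. If $T$ is fractional, $T^*$ is therefore shallow by Theorems 3.2 and 4.2.

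Conversely, let $T^*$ be shallow, and let $n,\bar s,\mu,\nu$ be as in Definition 3.1. We amplify the fractional clash to an unsatisfiable pair in $T^*$, and then run its interpolating tree with all copies identified.

*Step 1: few shared variables.* Let $H$ consist of the members of $\bar s$ that occur in a $\mu$-sample with probability at least $1/(2n^2)$. Then $|H|\le2n^3$. Two samples share a variable outside $H$ with probability at most $1/(2n)$.

Call a pair *useful* if it clashes and shares only variables of $H$. Useful pairs have probability at least $1/(2n)$. Let $\mathcal B$ be the set of $\beta$ in the support of $\nu$ that form useful pairs with a set of $\mu$-mass at least $1/(4n)$. By averaging, $\nu(\mathcal B)\ge1/(4n)$. As $\nu$ is $n$-bounded and $|\bar s|\le2^n$, we have $|\mathcal B|\le2^{O(n^2)}$.

*Step 2: amplification.* Put $m=8n(\lceil\ln|\mathcal B|\rceil+1)=O(n^3)$. A tuple $(\alpha_1,\dots,\alpha_m)$ from the support of $\mu$ is *dominating* if every $\beta\in\mathcal B$ forms a useful pair with some $\alpha_j$.

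Every set of $\mu$-mass greater than $1-1/(8n)$ contains a dominating tuple. Indeed, a sample conditioned on that set is useful for a given $\beta\in\mathcal B$ with probability at least $1/(8n)$, and $|\mathcal B|e^{-m/(8n)}<1$.

*Step 3: an unsatisfiable pair.* Use $n+2$ unary predicates per sort to encode colours. Give every member of $\bar s$ its own colour, and reserve two more colours $\mathsf a,\mathsf b$.

Let $\alpha^{\mathsf a}$ assert $\alpha$, the distinctness of its variables, the proper colour for each member of $\bar s$ occurring in it, and colour $\mathsf a$ for its private variables. Define $\beta^{\mathsf b}$ likewise. Rename the variables outside $H$ apart on the two sides. If $(\alpha,\beta)$ is useful, then $\alpha^{\mathsf a}\wedge\beta^{\mathsf b}$ is unsatisfiable, because the colours force all variables of $\alpha\wedge\beta$ to be distinct.

Writing $(j)$ for translation into the $j$-th copy, put
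$$A^*=\bigvee_{(\alpha_1,\dots,\alpha_m)\text{ dominating}}\ \bigwedge_{j\le m}(\alpha_j^{\mathsf a})^{(j)},\qquad B^*=\bigvee_{\beta\in\mathcal B}\ \bigwedge_{j\le m}(\beta^{\mathsf b})^{(j)}.$$
This pair is unsatisfiable in $T^*$.

It can be written with $\|A^*\wedge B^*\|$ polynomial in $n$. On each side and in each copy, let all disjuncts draw their variables outside $H$ from one pool of $n$ variables per relevant sort. For each symbol, provide $n$ flat atoms on fresh variables. A literal of a scenario is expressed by one of these atoms together with equalities between variables. Hence there is an interpolating tree of cost $d_0$ polynomial in $n$.

*Step 4: the probe.* Simulate this tree. Each of its atoms belongs to a single copy. For a $T$-atom, erase the copy index and test it. For a free predicate applied to a term $t$, erase the index, add $t$ to $\bar v$, and compare $t$ with $\bar s$. Answer according to the colour of the first member equal to $t$, or according to $\mathsf a$ if there is none. Predicates not used for colours are false throughout. The probe has cost $O(d_0(1+|\bar s|))$ and at most $d_0$ terms per leaf.

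Consider a leaf with condition $c$ where the simulated answer is $\bot$. Suppose it excludes $\mu$-mass less than $1/(8n)$. Then some dominating tuple consists of scenarios $\alpha_j$ consistent with $c$. Choose witnessing models $M_j$. In each, give the values of $\bar s$ their own colours and everything else colour $\mathsf a$. Interpret copy $j$ by $M_j$, and copies beyond $m$ by $M_1$. This structure satisfies $A^*$ and follows the simulated branch, a contradiction.

Now let the answer be $\top$, and suppose some $\beta\in\mathcal B$, with private variables $\bar z$, is not excluded. Choose a model of
$$c\wedge\beta\wedge\mathrm{dist}(\bar s,\bar z)\wedge\bar z\cap\bar v=\emptyset .$$
Colour it as before, except that $\bar z$ receives $\mathsf b$. This changes the colour of no term in $\bar v$. Interpreting every copy by this model, we satisfy $B^*$ and follow the simulated branch, again a contradiction.

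So every leaf excludes mass at least $1/(8n)$ on one side. ∎

**Proof of Corollary 3.4.** By Theorem 3.3, $T_1$ and $T_2$ are fractional. Both $T_1\cup T_2$ and $(T_1\cup T_2)^*$ are combinations of copies of $T_1$, $T_2$ and the theory of one free unary predicate. Apply Theorem 3.2. The last assertion follows by Theorem 3.3. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 4.1.** The scenarios that clash with $\nu$-mass at least $1/(2n)$ have $\mu$-mass at least $1/(2n)$. Play $R=4nq(n)$ rounds, each time presenting one of them that is consistent with the outcomes. If none is left, they are all excluded and we stop.

Otherwise a $\nu$-sample clashes in at least $2q(n)$ rounds on average. It therefore clashes in at least $q(n)$ rounds with probability at least $q(n)/R=1/(4n)$, and is then excluded. ∎

**Proof of Theorem 4.2.** We give strategies for Proposition 4.1. Except for $\mathcal{LAI}$, all tests are made at the start, with outcome $c$, and a single clash implies exclusion.

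Given $\alpha$, with private variables $\bar y$, fix a model $M_\alpha$ of $c\wedge\alpha\wedge\mathrm{dist}(\bar s,\bar y)$. If $\beta$, with private variables $\bar z$, is not excluded, let $M_\beta$ witness this. We must show that $\alpha$ and $\beta$ do not clash.

*Free symbols.* Test all flat atoms over $\bar s$, and list the terms $f(\bar u)$ of $\alpha$ with $\bar u$ in $\bar s$. A clash requires opposite literals $R(\bar u)$, or two different values for some $f(\bar u)$, with $\bar u$ in $\bar s$. The first contradicts $c$. So does the second, unless both values are private. But then a member of $\bar z$ equals a listed term in $M_\beta$.

For lists and arrays we use a set $W$ of terms whose equalities are decided by $c$. For each member of $\bar y$ that equals a term of $W$ in $M_\alpha$, we list one such term. Consequently:

> (∗) No term of $W$ equals both a member of $\bar y$ in $M_\alpha$ and a member of $\bar z$ in $M_\beta$.

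*Lists.* Let $C$ consist of $\bar s$, $car(\bar s)$ and $cdr(\bar s)$, and let $W=C\cup cons(C,C)$. Test all equalities in $W$, and test $atom$ on $\bar s$.

Take the values of $C,\bar y,car(\bar y),cdr(\bar y)$ in $M_\alpha$ and the corresponding values in $M_\beta$, and glue the two sets along $C$. By (∗), the variables remain distinct. Keep $atom$, $car$ and $cdr$ on the values of $\bar s,\bar y,\bar z$.

No two non-atoms among these values have the same components. Such a pair would consist of some $y$ and some $z$ with components in $C$, contrary to (∗). Declare all other elements atoms, with arbitrary components. Then repeatedly add a non-atom for each pair that lacks one. The limit is a model of $\mathcal{LST}$ satisfying $\alpha\wedge\beta$.

*Arrays.* For arrays $a,b$ in $\bar s$, put $a_0=a$ and, for $j<2n$,
$$d_j=\mathrm{diff}(a_j,b),\qquad a_{j+1}=wr(a_j,d_j,rd(b,d_j)).$$
Then $a_{2n}=b$ iff $a$ and $b$ differ at no more than $2n$ indices, and in that case these indices are among the $d_j$.

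Let $I$ consist of the index variables in $\bar s$ and all the terms $d_j$. Let $E$ consist of the element variables in $\bar s$ and all $rd(a,i)$ with $a$ in $\bar s$ and $i\in I$. Test the equalities within $I$, those within $E$, and all $a_{2n}=b$.

Let $W$ consist of $I$, $E$, and the terms obtained from an array in $\bar s$ by at most $n$ writes using $I$ and $E$. Then $c$ decides equalities between these array terms. If the base arrays differ at more than $2n$ indices, the terms are different. Otherwise it suffices to compare them on $I$.

Call two array variables *$\alpha$-linked* if a chain of write literals of $\alpha$ connects them, and similarly for $\beta$. Call them *linked* if a chain from $\alpha\cup\beta$ does. Linked members of $\bar s$ differ only on $I$, in both models. To see this, split a simple chain, at members of $\bar s$, into $\alpha$-segments and $\beta$-segments. A segment of $r$ writes gives at most $r$ differences in its own model. The condition $c$ records this, so it holds in the other model too. The total length is at most $2n$.

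Glue the index sets $J_\alpha,J_\beta$ of the two models along $I$, and their element sets along $E$. By (∗), index and element variables remain distinct. Fix a default element, and interpret array variables as functions as follows.

- Each variable keeps its values in the model or models where it is interpreted.
- On $J_\beta\setminus I$, a private array of $\alpha$ copies an $\alpha$-linked member of $\bar s$, or takes the default if there is none. Private arrays of $\beta$ are treated symmetrically.
- For each class of linked variables, add a new index. There the class takes a new element, and all other variables take the default.

All read and write literals hold. Arrays from the same side remain distinct.

Suppose private arrays $y$ and $z$ receive the same function. They are then linked. So $y$ is $\alpha$-linked to some $a$ in $\bar s$, and $z$ is $\beta$-linked to some $a'$ in $\bar s$, with $a,a'$ linked. On $J_\alpha\setminus I$ we have $y=z=a'=a$, and on $J_\beta\setminus I$ we have $z=y=a$. On $I$ their common values lie in $E$, and differ from those of $a$ at no more than $n$ indices. One term of $W$ therefore equals $y$ in $M_\alpha$ and $z$ in $M_\beta$, contrary to (∗).

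Finally, take all functions as arrays. On pairs of variables from one side, define diff as in that side's model. The two definitions agree on $\bar s$, since $d_0\in I$. Elsewhere choose any index of difference, or any index if the arrays are equal. This is the required model.

*Difference logic and UTVPI.* Let $C$ consist of $0$ and $\bar s$, and also $-\bar s$ for $\mathcal{UTVPI}$. Compare all terms $t+j$ with $t\in C$ and $|j|\le2n+1$.

Take an integer solution of $c\wedge\alpha\wedge\mathrm{dist}(\bar s,\bar y)$. With $\bar s$ fixed, its truth depends only on the order of the values and on which of them are consecutive. For $\mathcal{UTVPI}$, include their negatives.

Between neighbouring values of $C$, shrink every gap larger than 2 to 2, except for one gap that absorbs the difference. Outside the range of $C$, shrink all such gaps. For $\mathcal{UTVPI}$, do this on the non-negative side and reflect. Each private variable now has the form $t+j$ with $|j|\le2n$.

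List these terms. They solve $\alpha\wedge\mathrm{dist}(\bar s,\bar y)$ at every point satisfying $c$, in particular in $M_\beta$, where they avoid $\bar z$. So there is no clash.

The two remaining theories need two facts. Call an affine function *small* if it has polynomially many non-zero coefficients, all rational and of polynomial bit-length, where the polynomials are in $n$ alone.

**Fact 1.** *Work over $\mathbb R$ or $\mathbb Z$. Suppose a scenario of size at most $n$ has, at a given point, a solution whose private values are distinct and avoid a finite set $F$. Then it has such a solution given by small affine functions of its own variables from $\bar s$ and at most $2n$ members of $F$.*

Add inequalities fixing the order of the private values and placing each strictly between its neighbours in $F$. This gives a linear system of polynomial size, since a division literal amounts to two inequalities.

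Over $\mathbb Z$, apply [7, Proposition 4.1]. It states that if an integer system $A\mathbf x\le\mathbf b$ in $r$ unknowns has an integer solution, then it has one of the form $D\mathbf b+\mathbf d$. All numerators and denominators in $D,\mathbf d$ are at most $r\Delta^2$, where $\Delta\ge1$ bounds the absolute values of the subdeterminants of $A$.

Over $\mathbb R$, give the strict inequalities a common slack $\varepsilon\le1$, maximize $\varepsilon$, and apply Cramer's rule on a minimal optimal face.

**Fact 2.** *Let $m=|\bar s|$ and $N\ge1$. There is a decision tree, of cost polynomial in $m+\log N$, whose leaves determine the sign of every integer affine form with coefficient norm $\|a\|_1\le N$. Over $\mathbb Z$ we may require more. Suppose $s',s''$ reach the same leaf and $s'\equiv s''\pmod{\gcd(D',D'')}$. Then some integer point $s^*$ has these same signs and satisfies $s^*\equiv s'\pmod{D'}$ and $s^*\equiv s''\pmod{D''}$.*

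Start with $w=(\bar s,1)$. While $w\neq0$, find a coordinate $w_i$ of largest absolute value. Locate every $w_j/|w_i|$ to within $(4N)^{-m-2}$ by binary search. Apply Dirichlet's simultaneous approximation theorem to these approximations. It gives an integer $1\le k\le(4N)^{m+1}$ and an integer vector $e$ with
$$\bigl\|\,kw/|w_i|-e\,\bigr\|_\infty\le1/(2N).$$

Replace $w$ by $w'=kw-|w_i|e$, which has smaller support. If $\|a\|_1\le N$, then $a\cdot w$ has the sign of $a\cdot e$ when this is non-zero, and otherwise the sign of $a\cdot w'$. After at most $m+1$ steps we have vectors $e_1,e_2,\dots$, and the first non-zero $a\cdot e_j$ gives the sign. All coefficients have polynomial bit-length, and multiples are written by repeated doubling.

Over $\mathbb Z$, let $e_h$ be the first vector with non-zero last coordinate. At step $h$, the last coordinate of $w$ is $k_1\cdots k_{h-1}$. The displayed inequality then gives $\|w\|_\infty\le2k_1\cdots k_h$, so we can also read this integer vector exactly by binary search. Hence $s''-s'$ lies in the span of $e_1,\dots,e_{h-1}$, whose last coordinates we now drop.

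With $g=\gcd(D',D'')$, choose $\kappa\equiv0\pmod{D'/g}$ and $\kappa\equiv1\pmod{D''/g}$. For a large integer $L$, put
$$s^*=s'+\kappa(s''-s')+D'D''\sum_{j<h}L^{h-j}e_j .$$
The congruences hold. If $a\cdot e_j\neq0$ for some $j<h$, the first such product gives the sign at $s^*$. Otherwise the form has the same value at $s^*$ as at $s'$. This proves Fact 2.

Both remaining strategies begin with the tree of Fact 2. We take $N=2^{\mathrm{poly}(n)}$ large enough for all the small forms below, after clearing denominators.

*Real arithmetic.* Given $\alpha$, apply Fact 1 at a point of $c$, with $F$ the set of values of $\bar s$. List the resulting affine terms. They solve $\alpha\wedge\mathrm{dist}(\bar s,\bar y)$ at every point of $c$, and we conclude as for difference logic.

*Integer arithmetic.* Given $\alpha_i$, choose a point $s^i$ witnessing its consistency with the outcomes so far. Fact 1 gives a small affine solution $\bar v_i$ there. Let $D_i$ be the least common denominator of its coefficients. List the terms $\lfloor\bar v_i(\bar s)\rfloor$, and determine $\bar s$ modulo $D_i$ by binary search on the remainders. Put $Q_i=\mathrm{lcm}(D_1,\dots,D_i)$ and $Q_0=1$.

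Suppose $\beta$ is not excluded at the end, as witnessed at a point $s^\circ$. At this point each listed value is given by a small affine function, namely a component of some $\bar v_i$ minus a fraction with denominator $D_i$. By Fact 1, $\beta$ has a small affine solution $\bar w$ at $s^\circ$ that avoids $\bar s$ and all listed values. Let $D$ be its least common denominator.

Suppose $\gcd(D_i,D)$ divides $Q_{i-1}$. Since $s^i\equiv s^\circ\pmod{Q_{i-1}}$, Fact 2 gives a point $s^*$ at which $\bar v_i$ and $\bar w$ are integer solutions of $\alpha_i$ and $\beta$. If a component of $\bar v_i$ equalled one of $\bar w$ at $s^*$, it would do so at $s^\circ$. Being an integer, this value would be listed, which is impossible. So $\alpha_i$ and $\beta$ do not clash.

Every clash therefore at least doubles $\gcd(Q_i,D)$. The number of clashes is at most $\log_2D$, which is polynomial in $n$. ∎

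**Proof of Proposition 4.3.** Let $A$ be
$$u_0=x\ \wedge\ \bigwedge_{i<n}\bigl(u_{i+1}=car(u_i)\vee u_{i+1}=cdr(u_i)\bigr)\ \wedge\ u_n=x'.$$
Let $B$ be the same formula with $x,x'$ exchanged and with fresh $u_i$. The pair is unsatisfiable by acyclicity.

The three equations for $cons,car,cdr$ form a convergent rewrite system. So, in a free algebra for them, the elements $\sigma(g)$, for selector words $\sigma$ and generators $g$, are distinct. Every element is sent to one of these by each sufficiently long selector word. It follows that free algebras are acyclic, and hence are models of $\mathcal{RDS}$.

Follow the branch taken by the free algebra on $x,x'$. Equalities true there remain true under every substitution. If $t=t'$ is false there, some long word sends $t$ and $t'$ to distinct elements $\sigma(g)$ and $\sigma'(g')$. The substitution $x':=\pi(x)$ can identify these only if $g\neq g'$, and then for at most one $\pi$.

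If the branch has fewer than $2^n$ distinct tests, some $\pi$ of length $n$ changes no outcome. So a model of $A$ follows the branch. By symmetry a model of $B$ does too, a contradiction. ∎

### A.4 Proofs for Section 5

**Proof of Lemma 5.1.** A model of $A$ that follows the current branch induces a case: partition the subterms by their values, and name the classes whose values occur in $\bar s$.

This case is always live. It is live initially, and after a round the induced case extends the previous one. If the previous one was excluded, an unnamed class has the value of a term in $\bar v$. That value is new, so the extension names a further class. The same holds for $B$. Hence the answers given by Stop are correct.

A round adds at most $P$ members to $\bar s$. The proper extensions of a case of weight $\omega$ thus have total weight at most
$$\omega\bigl((1+P\lambda)^n-1\bigr)\le\frac{\omega}{4P}.$$
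So the product of the total live weights of $A$ and $B$ is multiplied in each round by at most
$$\Bigl(1-\frac{3}{4P}\Bigr)\Bigl(1+\frac1{4P}\Bigr)\le1-\frac1{2P}.$$

This product starts at no more than $2^{O(n\log n)}$. It is at least $\lambda^{2n}$ while both sides have live cases. The number of rounds is therefore $R=O(Pn\log(nP))$, and $|\bar s|\le n+RP$.

Taking $n$ above a constant depending on $p$, we have $|\bar s|\le2^n$ throughout, so the required probes exist. Each round has polynomial cost. Expanding the abbreviations in $\bar s$ does not increase the total, because common subterms are counted once. ∎

**Proof of Theorem 3.2.** Choose one polynomial $p$ that works for the finitely many theories, and hence for their copies. Take a case of $A$ and a case of $B$, and split their scenarios by component.

The parts belonging to some component clash. Otherwise (NO) gives a model of both scenarios with the variables of all classes distinct. Assign each variable of $A$ and $B$ the value of its class. By induction every subterm takes the value of its class, so $A\wedge B$ holds, a contradiction.

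At most $n$ components occur in $A\wedge B$. For any distributions on cases, one component therefore has clash probability at least $1/n$. Its $p$-good probe is $p$-good for the combination, since excluding part of a scenario excludes the whole. Apply Lemma 5.1. ∎

## B A counterexample: complementary graphs

We prove Theorem 3.5. Each theory describes small independent sets in a sequence of graphs, and the two theories use complementary graphs. A large set can be found cheaply, while finding a single vertex is expensive.

**The graphs.** Let $\ell$ range over an infinite computable sequence of numbers $\ell=2^{K^2}$, where $K=2^J\ge4$. Choose it so sparse that $\ell\ge2^{\ell'}$ whenever $\ell'$ precedes $\ell$. For each $\ell$, choose a graph $\Gamma_\ell$ on $\{0,1\}^\ell$ with the following property.

> **(R)** For every $t\ge1$, put $M_t=8t\ell\,2^{t^2}$. Given pairwise disjoint sets $X_1,\dots,X_{M_t},Y_1,\dots,Y_{M_t}$ of at most $t$ vertices each, some pair $X_i,Y_j$ has no edges between its two sets, and some pair has all edges between them.

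For fixed $t$ there are at most $e^{4t\ell M_t}$ choices of sets. A random graph fails for a given choice with probability at most $2\exp(-2^{-t^2}M_t^2)=2e^{-8t\ell M_t}$. The sum over all choices and all $t$ is less than 1. So $\Gamma_\ell$ exists and can be found by exhaustive search. Its complement also satisfies (R).

**The theories.** $T_1$ has constants $0,1$. For each $\ell$ it has a predicate $G_\ell$ of arity $\ell$, and predicates $R_{\ell,j}$ of arity $\ell^{2^j}$ for $1\le j\le J+1$. Its axioms say:

- $0\neq1$, and all predicates hold only of tuples of $0$s and $1$s;
- the set $w_\ell$ of vertices satisfying $G_\ell$ is independent in $\Gamma_\ell$ and has at most $K$ elements;
- $R_{\ell,j}$ holds of a tuple iff $|w_\ell|>K/2^j$ and the tuple is $u10\cdots0$ for a prefix $u$ of a member of $w_\ell$.

Define $T_2$ in the same way, with primed symbols and the complementary graphs.

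Both theories are universal. They are stably infinite, since elements can be added freely. Quantifier-free satisfiability is decided by finite search. The union of two models over a common substructure is a model, because that substructure contains $0$ and $1$. So both theories are strongly sub-amalgamable, and hence equality interpolating [2, Theorem 4.2].

**Proof of Theorem 3.5(2).** Let $A$ be
$$G_\ell(\bar y)\wedge G'_\ell(\bar y')\wedge y_1=0\wedge\bigwedge_{i\le\ell}(y_i=0\leftrightarrow y'_i=0').$$
Let $B$ be the same formula on fresh variables, with first coordinate $1$. Both have length $O(\ell)$. Together they require two distinct vertices that are adjacent neither in $\Gamma_\ell$ nor in its complement, so they are inconsistent.

Consider the model on $\{0,1\}$ with $0'=0$, $1'=1$ and all predicates empty. Suppose its branch in an interpolating tree has cost less than $\ell^{2K}$. Then the branch tests neither $R_{\ell,J+1}$ nor $R'_{\ell,J+1}$. As $\ell^{2K}<2^{\ell-1}$, it also leaves untested, in both theories, some vertex beginning with $0$ and some vertex beginning with $1$.

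Put either vertex alone into $w_\ell$ and $w'_\ell$. The predicates of levels $j\le J$ stay empty, so no outcome changes. Models of both $A$ and $B$ thus follow the branch, a contradiction. The cost is therefore at least $\ell^{2K}=\ell^{2\sqrt{\log_2\ell}}$. ∎

**Proof of Theorem 3.5(1).** By symmetry, consider $r\ge1$ copies of $T_1$ together with the fractional components. We verify the hypothesis of Lemma 5.1 for distributions $\mu,\nu$ on cases over $\bar s$.

Let $\ell$ be the largest member of the sequence with $\ell\le n$, increasing $n$ to a constant if necessary. Larger members cannot occur in the cases. Put
$$M=M_{rK}=8rK\ell^{1+r^2},\qquad\theta=\frac1{8nM^2}.$$
For fixed $r$, both $M$ and $1/\theta$ are bounded by polynomials in $n$. Consider the probe that performs each of the following steps in every copy.

1. Compare $0$ and $1$ with $\bar s$, and put both terms in $\bar v$.
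2. For $\ell'<\ell$, determine $w_{\ell'}$ by testing all $2^{\ell'}\le n$ vertices.
3. Let $j\in\{0,\dots,J\}$ be largest with $\ell^{2^j}\le n$. Test $R_{\ell,j+1}(10\cdots0)$, whose arity is at most $n^2$. If it holds, determine $w_\ell$ by prefix search. If it fails and $j=J$, then $w_\ell$ is empty. Otherwise call the copy *open*; we know that $|w_\ell|\le K/2^{j+1}$.
4. Say that a case *mentions* a vertex if, by step 1, the arguments of one of its $G_\ell$-literals spell that vertex, in any copy. A vertex is *heavy* if it is mentioned with probability at least $\theta$ under $\mu$ or $\nu$, and *light* otherwise. Test $G_\ell$ on the at most $2n/\theta$ heavy vertices.

This probe has polynomial cost and $2r$ terms per leaf. If every leaf excludes mass at least $\theta$ on one side, we are done.

Otherwise fix a leaf that excludes less than $\theta$ on both sides. Draw $M$ cases from each of $\mu$ and $\nu$, independently. With probability at least
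$$1-2M\theta-2M^2n\theta\ge\tfrac12,$$
none is excluded and no two mention the same light vertex. Each sample then asserts $G_\ell$ of at most $rK$ light vertices. By (R), some sampled pair $\alpha,\beta$ has no edge between these two sets of vertices.

We claim that this pair clashes in no copy of $T_1$. Since neither case is excluded, both agree with step 1 about which variables are $0$ and $1$, and none of these variables is private. Both also agree with every set that the probe has determined. It remains to choose $w_\ell$ in an open copy.

Take the union of the vertices asserted there by $\alpha$ and by $\beta$.

- *The union is independent.* A heavy vertex asserted by one case belongs to $w_\ell$ in the other's witnessing model, so it is adjacent to none of the other's vertices. Light vertices of the two cases are non-adjacent by the choice of the pair.
- *It respects the negative $G_\ell$-literals.* The cases agree on heavy vertices and mention disjoint sets of light ones.
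- *It respects the remaining constraints.* Its size is at most $K/2^j$. So all $R_{\ell,i}$ with $i\le j$ are empty, as they are in both witnessing models. Those with $i>j$ have arity greater than $n$ and do not occur.

This proves the claim. By a union bound over the $M^2$ sampled pairs, a single pair drawn from $\mu\times\nu$ clashes in no copy of $T_1$ with probability at least $1/(2M^2)$.

By (NO), every such pair clashes in a fractional component. One of these components therefore has clash probability at least $1/(2nM^2)$. Definition 3.1, applied with parameter $2nM^2$, supplies a probe with polynomial bounds. Lemma 5.1 completes the proof. ∎
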